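\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Strict CLFs for Lotka--Volterra Food Chains of Any Length, with Bounded Positive Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krstic recently gave closed-form strict control Lyapunov functions (CLFs) for one predator and one prey, using unbounded harvesting. We give them for Lotka--Volterra food chains with a positive equilibrium, of any length and with arbitrary coefficients. Only the top predator is harvested, and the rate may be confined to an arbitrarily narrow band around a positive set point. The same formula covers every Volterra-dissipative food web whose harvested species form a zero forcing set.

The CLF is within 20\% of a constant multiple of the Volterra function. Among functions of that size, its dissipation in each undamped species has the best possible order near extinction, near equilibrium, and at overpopulation. It yields input-to-state stability, from all positive initial states, to small disturbances of all growth rates. A larger CLF covers every predator--prey tree that passes the classical test for sign stability. Our constants grow doubly exponentially with the depth of the web.
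\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} starting point of this note is Krstic's paper \cite{K1} on the harvested predator--prey model
\begin{equation}\label{pp}
\dot X=(1-Y)X,\qquad \dot Y=(X-U)Y .
\end{equation}
Let $\Psi(S)=S-1-\ln S$. Theorem 1 of \cite{K1} shows that, under $U=Y$, the function
\begin{equation}\label{VK}
V_{\rm K}=\Psi(X)+\Psi(Y)+\Psi(1/X)+\Psi(Y/X)
\end{equation}
has derivative $-(X-1)^2/X-(Y-1)^2$. Theorem 2 there treats the harvesting of both species at once. That paper proposes input-to-state stability (ISS) as a next step, and its sequel \cite{K2} proposes food chains. We take both steps, and we also bound the input.

For many species, global stability itself is classical. It follows from LaSalle's principle for food chains \cite{Har} and for webs that can be reduced by the graph rules of Redheffer and Zhou \cite{RZ}; see \cite{Kar} for recent LaSalle-type criteria. These arguments give no convergence rate and no robustness margin. Strict Lyapunov functions with ISS estimates are known for a two-species model \cite{MK} and for the SIR model \cite{Ito}. The general strictifications \cite{MN,MM} work in any dimension under conditions on Lie derivatives, and damped Hamiltonian chains are treated in \cite{DLS}. The general methods reshape the energy through majorizing functions that must be found case by case, so they do not determine how fast the energy decays.

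{\bf What is new here?}
\begin{enumerate}
\item \emph{One formula for any number of species} (Theorem~\ref{main}). We obtain a strict CLF, comparable to the Volterra function, for dissipative webs whose damped species form a zero forcing set. This includes all food chains harvested at the top, and the closed loops of both \cite[Thms.~1, 2]{K1}. Bounded harvesting is allowed, whereas \eqref{VK} is not a CLF under any upper bound on $U$.
\item \emph{A complete answer on trees} (Theorems~\ref{ext} and \ref{tree}). Suppose that a predator--prey tree, with a given harvested set, admits for all coefficients a strict CLF whose size and dissipation are quadratic at the equilibrium. Then a variant of our formula provides one.
\item \emph{Robustness and optimality} (Theorems~\ref{iss} and \ref{opt}). In the setting of Theorem~\ref{main} we obtain an exponential ISS-CLF for small disturbances. The worst-case recovery time is linear in the initial value of the Volterra function, and no nonnegative harvesting improves this order. The order of the dissipation in the undamped species is also optimal for a CLF of this size.
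\end{enumerate}

Several ingredients are borrowed. Our cross term is a saturated form of the predator-to-prey ratio of \cite{K1}. Giving successive cross terms widely separated weights is standard in strictification and hypocoercivity \cite{MM,Vil}. The graph conditions come from \cite{RZ,JKV,AIM}. The generality also has a price: we use inequalities where \cite{K1} has exact cancellations, and our constants are large.

\underline{Organization.} Section~\ref{s2} sets up the problem. Sections~\ref{s3} and \ref{s4} contain the two CLF constructions. Section~\ref{s5} treats rates, robustness, and optimality.

\section{Problem Formulation}\label{s2}

Consider a Lotka--Volterra system that has a positive equilibrium under constant harvesting rates $U_i^*\ge0$. Measuring each population in units of its equilibrium value gives
\begin{equation}\label{web}
\dot X_i=X_if_i,\qquad f_i=\sum_{k=1}^n a_{ik}(X_k-1)-u_i,\qquad X\in(0,\infty)^n,
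\end{equation}
where $u_i=U_i-U_i^*$ and $A=(a_{ik})$. Feedbacks are locally Lipschitz. A \emph{strict CLF} is a $C^1$ function that is positive definite at $X=\mathbf 1$, is proper on $(0,\infty)^n$, and has a negative definite derivative under an admissible feedback. We call $k\neq j$ a \emph{neighbor} of $j$ if $a_{jk}\ne0$. The unit of time is chosen so that $|a_{jk}|\ge1$ for all such pairs.

Besides $\Psi$, we use
\begin{equation}
\sigma(S)=\frac{S-1}{S+1}=\tanh\frac{\ln S}{2},\qquad d(S)=\frac{(S-1)^2}{S+1}.
\end{equation}
We write $x_i=\ln X_i$, $\phi_i=X_i-1$, $\sigma_i=\sigma(X_i)$, $d_i=d(X_i)$ and $\Psi_i=\Psi(X_i)$, so that $\dot x_i=f_i$ and $d_i=\sigma_i\phi_i$. For a set $I$ of species, $D_I=\sum_{i\in I}d_i$, and $D$ is the sum over all species. Vector norms are Euclidean. We have
\begin{equation}\label{e1}
\phi_i=2\sigma_i+d_i,\qquad \sigma_i^2\le d_i,\qquad \sigma_i^2\le\Psi_i,\qquad |x_i-2\sigma_i|\le\Psi_i .
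\end{equation}
The first two relations are immediate. The other two follow by comparing the $x_i$-derivatives $\sigma_i(1-\sigma_i^2)$ and $\sigma_i^2$ with the derivative $\phi_i$ of $\Psi_i$. Moreover,
\begin{equation}\label{e2}
1-{\rm e}^{-\Psi_i}\le 2d_i .
\end{equation}
Indeed, for $X_i\ge1$ we have $\Psi_i=d_i-(x_i-2\sigma_i)\le d_i$. For $X_i<1$ we have ${\rm e}^{-\Psi_i}=X_i{\rm e}^{1-X_i}\ge 1-\phi_i^2\ge1-2d_i$.

We start from a feedback for which the Volterra function
\begin{equation}
V_1=\sum_{i=1}^n p_i\Psi(X_i),\qquad p_i\ge1,
\end{equation}
shows dissipation in a set $B$ of \emph{damped} species.

\begin{assumption}\label{as}
There are $\kappa\in(0,1]$ and $\ell_{ik}\ge0$, with $\ell_{ik}=0$ for $k\notin B$, such that on $(0,\infty)^n$
\begin{equation}
\dot V_1\le-\kappa D_B,\qquad |u_i|\le\sum_k\ell_{ik}|\phi_k| .
\end{equation}
\end{assumption}

Put $b_{ik}=|a_{ik}|+\ell_{ik}$, and let $L\ge1$ bound all row and column sums of $(b_{ik})$.

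The main example is a \emph{Volterra-dissipative} web, meaning that $PA+A^{\top}P$ is negative semidefinite for $P={\rm diag}(p_i)$, under the feedback
\begin{equation}\label{fb}
U_i=U_i^*+\varepsilon\,\frac{X_i-1}{X_i+1}\quad(i\in B),\qquad u_i=0\quad (i\notin B).
\end{equation}
Assumption~\ref{as} then holds with $\kappa=\min\{1,\varepsilon\}$ for every $\varepsilon>0$. The rates in $B$ stay within $\varepsilon$ of $U_i^*$, and they are positive if $\varepsilon\le U_i^*$. The linear feedback $u_i=\varepsilon\phi_i$, $i\in B$, also satisfies the assumption.

In a \emph{predator--prey tree} the species are the vertices of a tree. Along each edge one species $j$ eats the other species $k$, that is, $a_{jk}>0>a_{kj}$. All other entries of $A$ vanish. Every such system is Volterra-dissipative, since $p_ja_{jk}=-p_ka_{kj}$ can be solved edge by edge. A \emph{food chain} is the tree in which $i+1$ eats $i$. With unit coefficients and the top predator harvested, it reads
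\begin{equation}\label{chain}
\dot X_i=(X_{i-1}-X_{i+1})X_i,\quad i=1,\dots,n,\qquad X_0=1,\quad X_{n+1}=U,
\end{equation}
which is \eqref{pp} for $n=2$. The simultaneous harvesting of \cite[Thm.~2]{K1} corresponds to $u_{n-1}=u_n=\varepsilon\phi_n$ in this chain. It satisfies Assumption~\ref{as} for every $n$, with $B=\{n\}$, $p_n=1+\varepsilon$, and all other $p_i=1$.

\section{CLF for Food Chains and Zero-Forced Food Webs}\label{s3}

We pass the dissipation from $B$ to the other species in rounds. Let $B_0=B$, and obtain $B_r$ from $B_{r-1}$ by adding each $i\notin B_{r-1}$ that obeys the following rule.
\begin{itemize}
\item[(F)] Some $j\in B_{r-1}$ has $i$ as its only neighbor outside $B_{r-1}$.
\end{itemize}
Fix one such $j=j(i)$, and let $r(i)$ be the round in which $i$ is added, with $r(i)=0$ on $B$. The map $i\mapsto j(i)$ is injective, because $j(i)$ has no outside neighbor left once $i$ is added. If $B_h$ contains all species for some $h\ge1$, then $B$ is a \emph{zero forcing set} \cite{AIM}, and we call $h$ the depth.

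The CLF is assembled from the single block
\begin{equation}\label{Om}
\Omega(S,T)=\frac{4\,(T-1)}{(S+1)(T+1)}-\ln T
\end{equation}
and the numbers
\begin{equation}\label{q}
q_r=\theta^{\,4^{h-r}}\quad(0\le r\le h),\qquad K=q_0/\kappa .
\end{equation}

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold, let $B$ be a zero forcing set of depth $h$, and let $\theta\ge5L$. Define
\begin{equation}\label{V}
V=KV_1+V_2,\qquad V_2=\sum_{i\notin B}W_i,\qquad W_i=\sgn(a_{j(i)i})\;\Omega\Big(X_i,\,X_{j(i)}^{\,q_{r(i)}}\Big).
\end{equation}
Then, on all of $(0,\infty)^n$,
\begin{align}
&\tfrac45KV_1\le V\le\tfrac65KV_1,\label{size}\\
&\dot V\le-2\sum_{i=1}^n\frac{(X_i-1)^2}{X_i+1},\label{diss}\\
&|\nabla_xV|\le M|X-\mathbf 1|,\qquad M=\tfrac65K\max_ip_i .\label{grad}
\end{align}
In particular, $V$ is a strict CLF for \eqref{web}.
\end{theorem}

\begin{IEEEproof}
\emph{One block.} Fix $i\notin B$ and write $j=j(i)$, $r=r(i)$, $q=q_r$. Set
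\[
\tau=\tanh(qx_j/2),\qquad \rho=(1-\tau^2)\sigma_i+\tau^2 .
\]
Concavity of $\tanh$ on $[0,\infty)$ and the form of $\rho$ give
\begin{equation}\label{tr}
|\tau|\le\min\{1,q|\sigma_j|\},\qquad |\rho|\le\min\{1,|\sigma_i|+|\tau|\}.
\end{equation}
The block $W=\Omega(X_i,X_j^q)=2(1-\sigma_i)\tau-qx_j$ has the partial derivatives
\begin{equation}\label{pd}
\frac{\partial W}{\partial x_j}=-q\rho,\qquad \frac{\partial W}{\partial x_i}=-(1-\sigma_i^2)\tau .
\end{equation}
By rule (F), $f_j=a_{ji}\phi_i+g$ with $|g|\le\sum_{k\in B_{r-1}}b_{jk}|\phi_k|$. Since $(1-\sigma_i)\phi_i=2\sigma_i$, we have $\rho\phi_i=d_i+2\sigma_i\tau^2$. Hence
\begin{equation}\label{id}
\dot W=-qa_{ji}\,(d_i+2\sigma_i\tau^2)-q\rho g-(1-\sigma_i^2)\tau f_i .
\end{equation}
By \eqref{e1} and \eqref{tr}, $\tau^2\le q^2d_j$ and, for every $k$,
\begin{align*}
|\tau\phi_k|&\le2|\tau||\sigma_k|+d_k\le q^2d_j+2d_k,\\
q|\rho\phi_k|&\le2q(|\sigma_i|+|\tau|)|\sigma_k|+qd_k\le d_i+q^2d_j+3q^2d_k .
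\end{align*}
Insert these bounds in \eqref{id}, and use $1\le|a_{ji}|\le L$ and $|f_i|\le\sum_kb_{ik}|\phi_k|$. This gives
\begin{equation}\label{one}
\dot W_i\le-qd_i+2L(q^3+q^2)d_j+3q^2\sum_{k\in B_{r-1}}b_{jk}d_k+\Delta_i,
\qquad \Delta_i=Ld_i+2\sum_kb_{ik}d_k .
\end{equation}

\emph{Summation.} The species $j(i)$ are distinct and the column sums are at most $L$. So the two middle terms of \eqref{one}, summed over round $r$, are at most
\[
(2Lq_r^3+5Lq_r^2)D_{B_{r-1}}\le3Lq_r^3D_{B_{r-1}} .
\]
Also $\sum_i\Delta_i\le3LD$ and $K\dot V_1\le-q_0D_B$. Therefore
\begin{equation}\label{sum}
\dot V\le-\sum_{k=1}^n\Big(q_{r(k)}-3L\sum_{r>r(k)}q_r^3-3L\Big)d_k .
\end{equation}
Since $q_r\ge5L$, we have $q_{r-1}-q_r=q_r^4-q_r\ge4Lq_r^3$. Telescoping yields
\begin{equation}\label{tel}
q_s-4L\sum_{r>s}q_r^3\ge q_h=\theta,\qquad 0\le s\le h .
\end{equation}
Each bracket in \eqref{sum} is thus at least $\theta-3L\ge2$, which proves \eqref{diss}.

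\emph{Size and gradient.} Write $W=-2\sigma_i\tau-(qx_j-2\tau)$. The first term has modulus at most $\sigma_i^2+\tau^2\le\Psi_i+q^2\Psi_j$. The function $qx_j-2\tau$ vanishes at $x_j=0$ and has derivative $q\tau^2\le q^2|\phi_j|$, so its modulus is at most $q^2\Psi_j$. Thus
\begin{equation}\label{Wsize}
|W|\le\Psi_i+2q^2\Psi_j ,
\end{equation}
and $|V_2|\le3q_1^2V_1$ by injectivity of $j(\cdot)$. The derivatives \eqref{pd} are bounded by $q|\phi_i|+q^2|\phi_j|$ and $q|\phi_j|$, respectively, so in the same way $|\nabla_xV_2|\le3q_1^2|\phi|$. Finally, $K\ge q_1^4\ge25q_1^2$, and \eqref{size} and \eqref{grad} follow.
\end{IEEEproof}

For any food chain damped at the top, $B=\{n\}$, $h=n-1$ and $j(i)=i+1$, so
\begin{equation}
V=K\sum_{i=1}^np_i\Psi(X_i)+\sum_{i=1}^{n-1}\Omega\big(X_i,X_{i+1}^{\,q_{n-i}}\big).
\end{equation}
For webs, the number of species does not enter \eqref{q}; only the depth does.

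To see where $\Omega$ comes from, note that the last term of \eqref{VK} equals $\Psi(1/X)+(Y-1)/X-\ln Y$. Replacing $1/X$ by $2/(X+1)$ and $Y-1$ by $2\sigma(Y)$ turns $(Y-1)/X-\ln Y$ into $\Omega(X,Y)$. The saturation makes the derivatives \eqref{pd} bounded. The logarithm keeps the term $-qd_i$ alive however large or small $X_j$ is. The exponent $q$ amplifies that term without amplifying $\Delta_i$, which is the only place where species outside $B_{r-1}$ contribute positively to \eqref{one}.

Short chains allow much smaller constants than \eqref{q}. For \eqref{pp} with $U=2Y/(1+Y)\in(0,2)$, identity \eqref{id} with $q=1$ gives $\dot\Omega(X,Y)\le-\frac12d(X)+\frac92d(Y)$. Hence
\begin{equation}
V=5\Psi(X)+5\Psi(Y)+\Omega(X,Y)\qquad\text{has}\qquad\dot V\le-D/2 .
\end{equation}
For \eqref{chain} with three species $X,Y,Z$ and $U=2Z/(1+Z)$, let $\alpha,\beta,\gamma$ be the square roots of $d(X),d(Y),d(Z)$. Then \eqref{id} gives
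\begin{align*}
\dot\Omega(X,Y)&\le-\alpha^2+2\beta^2+2(\alpha+\beta)\gamma+\gamma^2,\\
\dot\Omega(Y,Z^8)&\le\alpha^2-8\beta^2+(16\alpha+8\beta)\gamma+1096\gamma^2 .
\end{align*}
Therefore
\begin{equation}
V=1270\,[\Psi(X)+\Psi(Y)+\Psi(Z)]+3\,\Omega(X,Y)+\Omega(Y,Z^8)
\end{equation}
has $\dot V\le-D-(\alpha-11\gamma)^2-(\beta-7\gamma)^2$. Both functions are positive definite and proper by \eqref{Wsize}.

By contrast, \eqref{VK} needs an unbounded input. Along \eqref{pp},
\[
\dot V_{\rm K}=(Y-1)(1-U)+\frac{(Y-X)(Y-U)-(X-1)^2}{X}.
\]
At $Y=\bar U+2$ and small $X$, this is positive for every $U\in[0,\bar U]$.

\section{CLF Beyond Zero Forcing, and the Case of Trees}\label{s4}

Rule (F) never starts if a chain is harvested only at an interior level. In the spirit of \cite{RZ}, we now also add $i\notin B_{r-1}$ to $B_r$ when it obeys a second rule.
\begin{itemize}
\item[(S)] All neighbors of $i$ lie in $B_{r-1}$.
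\end{itemize}
Suppose that the columns of $A$ with indices outside $B$ are linearly independent. Under Assumption~\ref{as} this is necessary for asymptotic stability, since otherwise a segment of equilibria passes through $\mathbf 1$. For each $i$ added by (S) and not by (F), choose $c_i\in\mathbb R^n$ with $(c_i^\top A)_k=\delta_{ik}$ for all $k\notin B$, and use the block
\begin{equation}\label{WS}
W_i=-q_{r(i)}\,\sigma(X_i)\,c_i^\top x .
\end{equation}

\begin{theorem}\label{ext}
Let Assumption~\ref{as} hold, let $a_{ii}=0$ for $i\notin B$, and let the columns of $A$ outside $B$ be linearly independent. Suppose that (F) and (S) reach all species in $h\ge1$ rounds. Define $V$ by \eqref{q}, \eqref{V} and \eqref{WS}, with the state-dependent parameter
\begin{equation}
\theta=Q\,(1+V_1)^2 .
\end{equation}
For every sufficiently large constant $Q$, the bounds \eqref{size} hold, with $K$ now a polynomial in $V_1$, and $\dot V\le-D$. In particular, $V$ is a strict CLF.
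\end{theorem}

\begin{IEEEproof}
Take $Q\ge5L$. Below, $C$ denotes constants independent of $X$ and $Q$. Regard $V$ as a function of $(x,\theta)$, so that $\dot V=\nabla_xV\cdot f+\dot\theta\,\partial_\theta V$, where $\dot\theta\le0$.

\emph{The first term.} Consider a block \eqref{WS}, and put $q=q_{r(i)}$, $z=c_i^\top x$ and $E=D_{B_{r(i)-1}}$. By the choice of $c_i$, rule (S) and \eqref{e1},
\[
\dot z=\phi_i+g,\qquad |g|+|f_i|\le C(\sqrt E+E).
\]
By \eqref{e2}, $\Psi_k\le(1+\Psi_k)(1-{\rm e}^{-\Psi_k})\le(1+V_1)\min\{1,2D\}$. Together with $|x_k|\le2|\sigma_k|+\Psi_k$, this gives
\[
|\sigma_i|+|z|\le C(1+V_1)\min\{1,\sqrt D\}.
\]
Using Young's inequality and $(1+V_1)^2\le q/Q$, we obtain
\begin{align*}
\nabla_xW_i\cdot f&=-qd_i-q\sigma_ig-\tfrac q2(1-\sigma_i^2)zf_i\\
&\le-qd_i+Cq(1+V_1)\big(\sqrt{DE}+E\big)\le-qd_i+\frac Dn+\frac CQ\,q^3E .
\end{align*}
The other blocks obey \eqref{one} at frozen $\theta$. For large $Q$, the bound \eqref{sum} therefore holds for $\nabla_xV\cdot f$ with the brackets replaced by $q_{r(k)}-4L\sum_{r>r(k)}q_r^3-3L-1$. These are at least $1$ by \eqref{tel}.

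\emph{The second term.} A block \eqref{WS} satisfies
\[
|q\,\partial_qW_i|=|W_i|\le Cq|\sigma_i|\sum_k(2|\sigma_k|+\Psi_k)\le CqV_1 .
\]
A block from rule (F) satisfies \eqref{Wsize} and
\[
|q\,\partial_qW_i|=q|\rho x_j|\le2q(|\sigma_i|+q|\sigma_j|)|\sigma_j|+q\Psi_j\le Cq^2V_1 .
\]
Since $\theta\,\partial_\theta q_r=4^{h-r}q_r$, it follows that $|V_2|+|\theta\,\partial_\theta V_2|\le Cq_1^2V_1$. On the other hand, $\theta\,\partial_\theta K\ge K\ge Q^2q_1^2$. For large $Q$ we get both \eqref{size} and $\partial_\theta V\ge0$. Hence $\dot V\le-D$.
\end{IEEEproof}

On trees, these two rules are all that is needed. Condition (b) below is a form of the coloring and matching test for sign stability of Jeffries, Klee, and van den Driessche \cite{JKV}. The linear obstruction used to prove its necessity also goes back to them. The new part is that a global closed-form CLF is available whenever the test is passed.

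\begin{theorem}\label{tree}
Fix a tree with $n\ge2$ vertices, the direction of predation on each edge, and a harvested set $B$. The following are equivalent.
\begin{itemize}
\item[(a)] For every matrix $A$ with this predator--prey pattern, there are a feedback with $u_i=0$ for $i\notin B$ and a strict CLF such that $\dot V\le-D$ and $V=O(|x|^2)$ as $x\to0$.
\item[(b)] Rules (F) and (S) reach all species, and the species outside $B$ can be assigned distinct neighbors.
\end{itemize}
Under (b), one may use the feedback \eqref{fb}, with any $\varepsilon>0$, and the CLF of Theorem~\ref{ext}.
\end{theorem}

\begin{IEEEproof}
The bipartite graph that joins row $j$ to column $k$ when $a_{jk}\ne0$ consists of two copies of the tree. A forest has at most one perfect matching, so each minor of $A$ has at most one nonzero term. Thus the columns outside $B$ are independent exactly when the assignment in (b) exists. Theorem~\ref{ext} now shows that (b) implies (a).

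Suppose that (b) fails. We find a skew-symmetric $A$ with the given pattern and a vector $v\ne0$, vanishing on $B$, such that $Av=\lambda v$ with $\lambda\in\{0,{\rm i}\}$. If the assignment does not exist, any skew-symmetric $A$ with the pattern will do, with $\lambda=0$.

Otherwise, let $N\neq\emptyset$ be the set of species never reached. Each species in $N$ has a neighbor in $N$, and no species outside $N$ has exactly one neighbor in $N$. We build a real symmetric matrix $J$, nonzero exactly on the edges, and a vector $y$ supported on $N$.
\begin{itemize}
\item On each component of $N$, let $J$ be the adjacency matrix divided by its Perron eigenvalue, and let $y$ be a positive Perron vector.
\item For each $j\notin N$ with neighbors in $N$, choose nonzero $J_{jk}$ on those edges with $\sum_{k\in N}J_{jk}y_k=0$.
\item On the remaining edges, put $J_{jk}=1$.
\end{itemize}
Then $Jy=y$. Moving along the tree, choose $\Gamma={\rm diag}(\gamma_k)$ with $\gamma_j/\gamma_k=\pm{\rm i}$ on each edge, so that $A={\rm i}\Gamma J\Gamma^{-1}$ has the prescribed signs. This $A$ is real and skew-symmetric, and $v=\Gamma y$ satisfies $Av={\rm i}v$.

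In both cases $v^*A=\lambda v^*$ and $v^*u=0$. Since $\phi_k=x_k+\Psi_k$, the quantity $\zeta=v^*x$ obeys
\[
\dot\zeta=\lambda\zeta+\lambda\sum_k\bar v_k\Psi_k .
\]
Suppose that (a) holds. Solutions starting in the compact set $\{V\le1\}$ stay there and converge to $\mathbf 1$. On that set $\Psi_k\le Cd_k$. As $\lambda$ has zero real part,
\[
|v^*x(0)|\le C\int_0^\infty D\,{\rm d}t\le CV(X(0))=O(|x(0)|^2).
\]
This is impossible for $v\ne0$.
\end{IEEEproof}

For example, a food chain harvested only at level $k$ satisfies (b) exactly when $k\in\{1,n\}$, or when $n$ is even and $k\in\{2,n-1\}$.

\section{Bonus: Rates, Robustness, and Optimality}\label{s5}

\subsection{An exponential ISS-CLF}

Let a measurable disturbance $w(t)\in\mathbb R^n$ act on all the growth rates:
\begin{equation}\label{dist}
\dot X_i=X_i\,(f_i+w_i).
\end{equation}
Some bound on $w$ is unavoidable. In \eqref{chain}, for instance, $w_1\equiv-2$ drives $X_1$ to extinction whatever the input $U$.

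\begin{theorem}\label{iss}
In the setting of Theorem~\ref{main}, let $\mathcal V={\rm e}^{V/M}-1$ and $\bar p=\max_ip_i$. If $\|w\|_\infty\le1/(3M)$, then every solution of \eqref{dist} starting in $(0,\infty)^n$ exists for all $t\ge0$ and satisfies
\begin{align}
\dot{\mathcal V}&\le-\frac{\mathcal V}{4M}+2M|w|^2\quad\text{a.e.},\label{issV}\\
V_1(X(t))&\le\tfrac32\,\bar p\,\big({\rm e}^{V_1(X(0))}-1\big)\,{\rm e}^{-t/(4M)}+12\,\bar p\,M^2\|w\|_\infty^2 .\label{issE}
\end{align}
\end{theorem}

\begin{IEEEproof}
By \eqref{e1}, $|\phi|\le2\sqrt D+D$. So \eqref{diss} and \eqref{grad} give
\[
\dot V\le-2D+M|w|(2\sqrt D+D)\le-D+2M^2|w|^2 .
\]
By \eqref{size}, $V/M\le\sum_k\Psi_k$. Hence, by \eqref{e2},
\[
\frac{\mathcal V}{1+\mathcal V}=1-{\rm e}^{-V/M}\le\sum_k(1-{\rm e}^{-\Psi_k})\le2D .
\]
It follows that
\[
\dot{\mathcal V}=\frac{1+\mathcal V}{M}\,\dot V\le-\frac{\mathcal V}{2M}+2M|w|^2(1+\mathcal V).
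\]
Since $2M|w|^2\le1/(4M)$, we obtain \eqref{issV}. Solutions are global because $\mathcal V$ is proper. Integrating \eqref{issV} and using $2V_1/(3\bar p)\le\mathcal V\le{\rm e}^{V_1}-1$ gives \eqref{issE}.
\end{IEEEproof}

For $w=0$, every solution with $V_1(X(0))\le R$ therefore reaches $\{V_1\le1\}$ by the time $4M\big(R+\ln\frac{3\bar p}{2}\big)$.

\subsection{The orders cannot be improved}

Dissipation can be compared only between CLFs of the same size, because it can be inflated by rescaling. For example, ${\rm e}^{V}\ge{\rm e}^{\Psi_i}\ge(X_i+1)^2/(4X_i)$ in Theorem~\ref{main}, so
\begin{equation}
\frac{\rm d}{{\rm d}t}\,2({\rm e}^{V}-1)\le-\sum_{i=1}^n\Big[\frac{(X_i-1)^2}{X_i}+(X_i-1)^2\Big].
\end{equation}
Every species then carries both types of dissipation found in \cite[Thm.~1]{K1}. We therefore fix the size to be that of $V_1$.

\begin{theorem}\label{opt}
Let Assumption~\ref{as} hold, and put $p_\Sigma=\sum_kp_k$.
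\begin{itemize}
\item[(a)] Let $i\notin B$ and $a_{ii}=0$. Suppose that a $C^1$ function satisfies $0\le\widetilde V\le CV_1$ and $\dot{\widetilde V}\le-\omega(X_i)$, where $\omega\ge0$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Then $\omega(S)\le C'(S-1)^2/(S+1)$ for some $C'$ and all $S>0$.
\item[(b)] For every $R>0$ there is a state with $V_1\le R$ from which no inputs $U_k(t)\ge0$ steer \eqref{web} into $\{V_1\le1\}$ in time less than $(R/p_\Sigma-2)/(L+\max_kU_k^*)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Every solution satisfies $\int_0^\infty\omega(X_i)\,{\rm d}t\le CV_1(X(0))$. In particular, $\omega(1)=0$. We apply this bound to three families of initial states.

\emph{Near equilibrium.} Take $x_i(0)=s$ with $0<|s|\le\frac12$, and all other $x_k(0)=0$. While $\max_k|x_k|\le2|s|$, we have $|\dot x_k|\le4L|s|$. So no coordinate moves by more than $|s|/2$ up to time $1/(8L)$. Hence $\omega({\rm e}^{s/2})\le8LCp_i\Psi({\rm e}^s)=O(s^2)$.

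\emph{Near extinction.} Take all $x_k(0)=-2m<0$, so that $V_1(X(0))\le2mp_\Sigma$. While all $x_k\le0$, we have $|\dot x_k|\le L$. So $x_i\le-m$ up to time $m/L$, and $\omega({\rm e}^{-m})\le2LCp_\Sigma$.

\emph{At overpopulation.} Take $X_i(0)=m\ge{\rm e}$ and $x_k(0)=-3m$ for $k\neq i$, so that $V_1(X(0))\le3mp_\Sigma$. While $t\le1/L$ and $x_k\le0$ for all $k\ne i$, we have $|\dot x_i|\le L$, because $b_{ii}=0$. Then $m/{\rm e}\le X_i\le{\rm e}m$ and $|\dot x_k|\le L{\rm e}m$. Since ${\rm e}<3$, these bounds persist up to time $1/L$. Hence $\omega(m/{\rm e})\le3LCp_\Sigma m$.

The three estimates and the monotonicity of $\omega$ give $\omega\le C'd$.

(b) Take all $x_k(0)=-R/p_\Sigma$. While all $x_k\le0$, we have $\dot x_k\le L+U_k^*$. The claim follows because $V_1\le1$ requires $x_k\ge-2$ for every $k$.
\end{IEEEproof}

\section{Conclusions}

The ratio-based strictification of \cite{K1} extends to food chains of any length and to zero-forced dissipative webs, and it does not need unbounded harvesting.

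{\bf Strictification procedure.}
\begin{itemize}
\item \underline{Step 1.} Order the undamped species by rule (F), and attach to each the saturated ratio block \eqref{Om}.
\item \underline{Step 2.} Raise the second argument of each block to a power that increases toward the damped set, and add a large multiple of the Volterra function.
\end{itemize}

{\bf What is not settled.} The optimality in Theorem~\ref{opt} concerns the dependence on the state. The constants \eqref{q} are doubly exponential in the depth, which makes the guaranteed rate and disturbance margin small, and we do not know their best dependence on $h$. We also do not know whether a CLF comparable to $V_1$ with $\dot V\le-D$ always exists when rule (S) is needed.

\end{document}
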